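\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\LL}{\mathcal{L}_1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\begin{frontmatter}

\title{Optimal Lower-Tail Chernoff Bounds for Positive Quadratic Forms under Four Moments, and a Sharp One-Sided Hanson--Wright Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\dots,X_n$ be independent, or martingale differences, with (conditional) mean $0$, variance $1$, third moment $0$ and fourth moment at most $\kappa$, where $\kappa\ge3$. For every positive semidefinite matrix $M$ we prove that
\[
\E\,\e^{-X^\top MX}\le\det\Bigl(\bigl(1-\tfrac1\kappa\bigr)I+\tfrac1\kappa\,\e^{-\kappa M}\Bigr).
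\]
Equality holds for diagonal $M$ and a three-point law, so this is the exact worst case for every spectrum. It gives a sub-Gaussian lower tail bound computed from two traces. It extends to non-central forms and, with a larger $\kappa$, to skewed variables. For strictly sub-Gaussian martingale differences of unit conditional variance and any symmetric $M$, we also prove the Hanson--Wright inequality with the sharp Gaussian constants, and with the largest positive eigenvalue in place of the operator norm.
\end{abstract}

\begin{keyword}
quadratic form \sep Hanson--Wright inequality \sep Bennett's inequality \sep small ball probability \sep martingale \sep tail bound
\end{keyword}

\end{frontmatter}

\section{Introduction and Background}

Let $X=(X_1,\dots,X_n)^\top$ have standardised coordinates, and let $M$ be a real symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. We ask how heavy the tails of $Q=X^\top MX$ can be when the spectrum of $M$ is known but the law of $X$ is not. The question arises whenever a score statistic, a sample variance or a randomised trace estimate has to be calibrated for non-Gaussian inputs.

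For standard Gaussian $X$ a rotation diagonalises $M$, and
\[
\log\E\,\e^{tQ}=\sum_{i=1}^n\LL(t\lambda_i),\qquad \LL(x)=-\tfrac12\log(1-2x).
\]
Gallagher, Aslett, Steinsaltz and Christ \cite{GASC} start from this formula and its non-central version. By majorising the summands with parabolas, they bound the tails of $X^\top f(M)X$ in terms of cheap traces. They close by suggesting that similar bounds be developed for sub-Gaussian variables, through a version of the Hanson--Wright inequality \cite{HW,RV13} with explicit constants. The obstacle is that the law of $Q$ then depends on the eigenvectors of $M$, so there is no spectral formula to majorise.

Call a real random variable $Y$ \emph{strictly sub-Gaussian} (with unit variance) if $\E Y^2=1$ and $\E\,\e^{uY}\le\e^{u^2/2}$ for all $u\in\R$. The best explicit result that we know for such variables is the following.

\begin{thm}[see \cite{Tilt}]\label{thm:old}
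Let $X_1,\dots,X_n$ be independent and strictly sub-Gaussian, and let $M$ be symmetric. Then for all $x>0$ and either choice of sign,
\[
\PR\bigl(\pm(Q-\tr M)>2\|M\|_{HS}\sqrt x+2\|M\|_{op}\,x\bigr)\le\e^{-x}.
\]
\end{thm}

For $M\succeq0$ and $t\ge0$ more is known. The Gaussian comparison of Hsu, Kakade and Zhang \cite{HKZ} shows that Gaussian coordinates maximise $\E\,\e^{tQ}$. That comparison is false for $t<0$, because a strictly sub-Gaussian variable can vanish with positive probability.

We determine the exact worst case for $t<0$. It is attained by a diagonal matrix and the three-point law
\[
\pi_\kappa=\bigl(1-\tfrac1\kappa\bigr)\delta_0+\tfrac1{2\kappa}\bigl(\delta_{\sqrt\kappa}+\delta_{-\sqrt\kappa}\bigr)
\]
with $\kappa=3$. Moreover, sub-Gaussianity and independence are not needed. For each $\kappa\ge3$, independent coordinates with law $\pi_\kappa$ are extremal among all martingale differences with conditional variance $1$, third moment $0$ and fourth moment at most $\kappa$. Thus, in the lower tail, $\log(1-\frac1\kappa+\frac1\kappa\e^{\kappa x})$ takes the place of $\LL(x)$. For indefinite $M$ and strictly sub-Gaussian martingale differences we prove a second spectral bound. It is not exact in general, but it implies Theorem~\ref{thm:old}.

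For diagonal $M$ our first bound is the two-point lemma of Bennett \cite{Ben} (see also Hoeffding \cite{Hoe}), applied to each $-X_i^2$. Lower tail bounds from low moments were also obtained by Maurer \cite{Mau}, by Achlioptas \cite{Ach}, who used $\pi_3$ for random projections, and by Oliveira \cite{Oli}. These results concern sums of \emph{independent} non-negative terms. For a general $M$ the coordinates of $X$ in an eigenbasis are only uncorrelated. Small ball estimates for general matrices are given in \cite{LMOT} for sub-Gaussian coordinates and in \cite{RV15} under anti-concentration assumptions, without optimal constants.

We integrate out one coordinate at a time, as Ziemann \cite{Zie} does for causal Gaussian processes. With heavy tails the result of one step cannot usefully be bounded by a single Gaussian kernel. We bound it by a Gaussian kernel plus a constant. The form then branches into a principal submatrix and a Schur complement, and a determinant inequality recombines the two branches.

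Section 2 states the two lemmas, the two theorems and the tail bounds that they imply. Section 3 compares these bounds with earlier ones and tests the hypotheses. Section 4 lists what remains open, and Section 5 contains the main proofs.

\section{Main Results}

Fix $\kappa\ge3$. Let $\mathcal F_\kappa$ be the set of laws on $\R$ with mean $0$ and variance $1$ whose third and fourth moments $m_3,m_4$ satisfy
\begin{equation}\label{eq:F}
m_4\le\kappa,\qquad 2m_3^2\le(\kappa-3)(\kappa-m_4).
\end{equation}
If $m_3=0$, this says only that $m_4\le\kappa$. Since $m_3^2\le m_4$, every standardised law with $m_4\le K$ lies in $\mathcal F_{K+3}$. By computing a discriminant, one sees that a standardised variable $Y$ satisfies \eqref{eq:F} if and only if
\begin{equation}\label{eq:F2}
\E(Y+a)^4\le\kappa+2\kappa a^2+a^4\qquad\text{for all }a\in\R.
\end{equation}

Let $\mathcal S$ be the set of strictly sub-Gaussian laws with unit variance. Expanding $\E\,\e^{uY}\le\e^{u^2/2}$ at $u=0$ gives $\E Y=0$, $m_3=0$ and $m_4\le3$, so $\mathcal S\subset\mathcal F_3$. Clearly $\pi_\kappa\in\mathcal F_\kappa$. Also $\pi_3\in\mathcal S$, because it is symmetric and its moment of order $2j\ge2$ is $3^{j-1}\le(2j-1)!!$.

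We call $X$ an \emph{$\mathcal F_\kappa$-sequence} if, for each $i$, the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$ lies in $\mathcal F_\kappa$ almost surely. We define \emph{$\mathcal S$-sequences} in the same way. Independent coordinates with laws in these classes are special cases. Throughout, matrices are deterministic and
\[
\varphi(x)=\varphi_\kappa(x)=1-\tfrac1\kappa+\tfrac1\kappa\,\e^{-\kappa x}.
\]

The first lemma handles a single coordinate.

\begin{lem}\label{lem:scalar}
Let $Y$ be a real random variable and let $s\ge0$.
\begin{enumerate}
\item[(a)] If the law of $Y$ is in $\mathcal F_\kappa$, then for all $y\in\R$,
\[
\E\,\e^{-(y+\sqrt s\,Y)^2}\le\e^{-\kappa s}\,\e^{-y^2}+\bigl(1-\tfrac1\kappa\bigr)\bigl(1-\e^{-\kappa s}\bigr).
\]
\item[(b)] If the law of $Y$ is in $\mathcal S$, then for all $u\in\R$,
\[
\E\,\e^{uY-sY^2}\le\e^{u^2/2-s+s^2}.
\]
\end{enumerate}
\end{lem}

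The second shows that $\det\varphi$ satisfies the reverse inequality, with the same two weights as in part (a).

\begin{lem}\label{lem:det}
Let $S\succeq0$ be an $n\times n$ matrix, let $v\in\R^n$ and $s\ge0$, and put
\[
B_s=\begin{pmatrix}S+vv^\top&\sqrt s\,v\\ \sqrt s\,v^\top&s\end{pmatrix}.
\]
Then
\[
\det\varphi(B_s)\ge\e^{-\kappa s}\det\varphi(S+vv^\top)+\bigl(1-\tfrac1\kappa\bigr)\bigl(1-\e^{-\kappa s}\bigr)\det\varphi(S).
\]
\end{lem}

Together they give our main theorem.

\begin{thm}\label{thm:main}
Let $\kappa\ge3$, let $X$ be an $\mathcal F_\kappa$-sequence, and let $M\succeq0$ and $\mu\in\R^n$. Put
\[
Q=(X+\mu)^\top M(X+\mu),\qquad\Sigma=M+M^{1/2}\mu\mu^\top M^{1/2}.
\]
Then for all $t\ge0$,
\begin{equation}\label{eq:main}
\E\,\e^{-tQ}\le\det\varphi_\kappa(t\Sigma)\le\det\varphi_\kappa(tM).
\end{equation}
Both are equalities, for all $t\ge0$, if $\mu=0$, $M$ is diagonal and the $X_i$ are independent with law $\pi_\kappa$.
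\end{thm}

So for each non-negative spectrum, \eqref{eq:main} gives the best lower-tail Chernoff bound that is valid for all $\mathcal F_\kappa$-sequences. The eigenvalues can be replaced by the four quantities used in \cite{GASC}. Write
\[
\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
\]

\begin{cor}\label{cor:tail}
In the setting of Theorem~\ref{thm:main}, suppose that $M\ne0$ and let
\[
\xi=\E Q=\tr M+\mu^\top M\mu,\qquad
\nu=\|M\|_{HS}^2+2\|M\mu\|_2^2+(\mu^\top M\mu)^2 .
\]
Then for $0\le\theta\le1$,
\begin{equation}\label{eq:tail}
\PR(Q\le\theta\xi)\le\exp\Bigl(-\frac{\xi^2}{\nu}\kl\Bigl(\frac\theta\kappa,\frac1\kappa\Bigr)\Bigr)
\le\exp\Bigl(-\frac{(1-\theta)^2\xi^2}{2(\kappa-1)\nu}\Bigr).
\end{equation}
For every $\mu$, \eqref{eq:tail} also holds with $\xi=\tr M$ and $\nu=\|M\|_{HS}^2$.
\end{cor}

\noindent\textit{Proof:}
Let $\ell=\log\varphi$. Then $\ell''=\kappa^2p(1-p)$, where $p(x)=1/(1+(\kappa-1)\e^{\kappa x})$. On $[0,\infty)$ the function $p$ decreases from $1/\kappa<1/2$, so $\ell''$ decreases from $\kappa-1$. Hence $\ell'$ is concave there, and so is $\ell(x)/x=\int_0^1\ell'(\tau x)\,d\tau$.

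The non-zero eigenvalues $\sigma_i$ of $\Sigma$ satisfy $\sum\sigma_i=\xi$ and $\sum\sigma_i^2=\nu$. Jensen's inequality with weights $\sigma_i/\xi$ gives
\[
\sum_i\ell(t\sigma_i)\le\frac{\xi^2}{\nu}\,\ell(x),\qquad x=t\nu/\xi .
\]
By \eqref{eq:main} and Markov's inequality,
\[
\log\PR(Q\le\theta\xi)\le\frac{\xi^2}{\nu}\inf_{x\ge0}\bigl(\theta x+\ell(x)\bigr).
\]
The infimum equals $-\kl(\theta/\kappa,1/\kappa)$. It is at most $-(1-\theta)^2/(2(\kappa-1))$, because $\ell(x)\le-x+(\kappa-1)x^2/2$. For the last assertion, use $M$ in place of $\Sigma$. \qed

\medskip
For $\kappa=3$ and $\mu=0$, the weaker bound in \eqref{eq:tail} reads
\[
\PR\bigl(Q\le\tr M-2\|M\|_{HS}\sqrt x\bigr)\le\e^{-x}.
\]
This is the Gaussian inequality of Laurent and Massart \cite{LM} with the same constant, now for variables that need have no moments beyond the fourth.

When $M$ is indefinite, four moments cannot give exponential bounds on either tail, so we turn to $\mathcal S$-sequences. Put $\lambda_+=\max(0,\lambda_1,\dots,\lambda_n)$.

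\begin{thm}\label{thm:indef}
Let $X$ be an $\mathcal S$-sequence, let $M$ be symmetric, and let $Q=X^\top MX$. If $t\ge0$ and $2t\lambda_+<1$, then
\[
\log\E\,\e^{tQ}\le\sum_{\lambda_i\ge0}\LL(t\lambda_i)+\sum_{\lambda_i<0}\Bigl(t\lambda_i+\frac{t^2\lambda_i^2}{1-2t\lambda_+}\Bigr).
\]
\end{thm}

\begin{cor}\label{cor:HW}
In the setting of Theorem~\ref{thm:indef}, for all $x>0$,
\[
\PR\bigl(Q-\tr M>2\|M\|_{HS}\sqrt x+2\lambda_+x\bigr)\le\e^{-x}.
\]
Neither factor $2$ can be decreased.
\end{cor}

\noindent\textit{Proof:}
Assume $M\ne0$. Since $\LL(y)-y\le y^2/(1-2y)$ for $0\le y<1/2$, Theorem~\ref{thm:indef} gives
\[
\log\E\,\e^{t(Q-\tr M)}\le\frac{t^2\|M\|_{HS}^2}{1-2t\lambda_+}.
\]
Apply Markov's inequality with $t=\sqrt x/(\|M\|_{HS}+2\lambda_+\sqrt x)$. For sharpness, take $X$ Gaussian and $M=I$. Letting $n\to\infty$ and then $x\to\infty$ forces the first constant. Taking $n=1$ and $x\to\infty$ forces the second. \qed

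\medskip
For Gaussian $X$ this one-sided form appears in \cite{Bec}. Applying it to $M$ and to $-M$ recovers Theorem~\ref{thm:old}. For semidefinite matrices, our two theorems settle both signs of $t$.

\begin{cor}\label{cor:exact}
Fix $\lambda_1,\dots,\lambda_n\ge0$ and $t\in\R$ with $2t\lambda_+<1$. The maximum of $\E\,\e^{tX^\top MX}$ over all $\mathcal S$-sequences $X$ and all symmetric $M$ with these eigenvalues is
\[
\prod_{i=1}^n(1-2t\lambda_i)^{-1/2}\quad\text{if }t\ge0,\qquad
\prod_{i=1}^n\Bigl(\frac23+\frac13\,\e^{3t\lambda_i}\Bigr)\quad\text{if }t\le0 .
\]
\end{cor}

\noindent\textit{Proof:}
The first upper bound, which is the comparison of \cite{HKZ}, is contained in Theorem~\ref{thm:indef}. The second is Theorem~\ref{thm:main} with $\kappa=3$. They are attained by diagonal $M$ and independent coordinates with laws $N(0,1)$ and $\pi_3$ respectively. \qed

\medskip
On the logarithmic scale both theorems are sums over the spectrum, so the parabola method of \cite{GASC} applies to them. For example, let $M$ be symmetric with spectrum in $[-L,L]$, let $f\ge0$ there, and let $t\ge0$. If $\log\varphi_\kappa(tf(x))\le ax^2+bx+c$ on $[-L,L]$, then every $\mathcal F_\kappa$-sequence satisfies
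\[
\log\E\,\e^{-tX^\top f(M)X}\le a\|M\|_{HS}^2+b\tr M+cn .
\]

\section{Examples}

\noindent\textbf{Distance to a subspace.}
Let $H\subset\R^n$ be an affine subspace of codimension $k\ge1$, and let $X$ be an $\mathcal F_\kappa$-sequence. Taking $M$ to be a projection in the last assertion of Corollary~\ref{cor:tail} gives
\begin{equation}\label{eq:dist}
\PR\bigl(\operatorname{dist}(X,H)^2\le\theta k\bigr)\le\e^{-k\kl(\theta/\kappa,1/\kappa)},\qquad0\le\theta\le1.
\end{equation}
At $\theta=0$ this is $\PR(X\in H)\le(1-1/\kappa)^k$, a bound of the type introduced by Odlyzko \cite{Odl}. The exponent is optimal for every $\theta$ as $k\to\infty$. Indeed, for a coordinate subspace and independent coordinates with law $\pi_\kappa$, the variable $\operatorname{dist}(X,H)^2/\kappa$ is binomial with parameters $k$ and $1/\kappa$.

Table~\ref{tab} compares exponents when $H$ passes through the origin. In this example the four-moment bound is stronger than Theorem~\ref{thm:old}, and also stronger than the lower tail bound that \cite{GASC} gives for Gaussian vectors.

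\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\hline
Bound&Coordinates&$\theta=0.8$&$0.5$&$0.1$&$0$\\
\hline
Theorem~\ref{thm:old}&independent, in $\mathcal S$&0.0084&0.0429&0.1133&0.1340\\
\cite{GASC}, $f(x)=x$&Gaussian&0.0088&0.0473&0.1291&0.1534\\
Equation \eqref{eq:dist}&$\mathcal F_3$-sequence&0.0104&0.0704&0.2824&0.4055\\
Exact rate&Gaussian&0.0116&0.0966&0.7013&$\infty$\\
\hline
\end{tabular}
\caption{Values of $c$ in the bound $\e^{-ck}$. With $d=1-\theta$, the rows are $(\sqrt{1+2d}-1)^2/4$, $(d-\log(1+d))/2$, $\kl(\theta/3,1/3)$ and $(-d-\log\theta)/2$.}
\label{tab}
\end{table}

\medskip
\noindent\textbf{Linear processes.}
Let $(X_j)_{j\in\mathbb Z}$ have conditional laws in $\mathcal F_\kappa$ given the past, and let $V_i=\sum_jc_jX_{i-j}$ with $0<\sum c_j^2<\infty$. Suppose that the autocovariances satisfy $\Gamma=\sum_{h\in\mathbb Z}\gamma(h)^2<\infty$. The covariance matrix of $(V_1,\dots,V_N)$ has squared Hilbert--Schmidt norm at most $N\Gamma$. Apply \eqref{eq:main} to truncated filters, pass to the limit in $L^2$, and argue as in Corollary~\ref{cor:tail}. This gives, for all $N\ge1$ and $x\ge0$,
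\[
\PR\Bigl(\frac1N\sum_{i=1}^NV_i^2\le\gamma(0)-x\Bigr)\le\exp\Bigl(-\frac{Nx^2}{2(\kappa-1)\Gamma}\Bigr).
\]

\medskip
\noindent\textbf{The moment hypotheses.}
We have $\varphi_\kappa(t)=1-t+\kappa t^2/2+O(t^3)$. Hence, by Fatou's lemma, \eqref{eq:main} for $Q=X_i^2$ forces $\E X_i^4\le\kappa$.

The inequality fails for $\kappa<3$, even for independent random signs. For $Q=(X_1+\dots+X_n)^2/n$ its left side tends to $(1+2t)^{-1/2}=1-t+3t^2/2+O(t^3)$ as $n\to\infty$.

Skewness cannot be ignored. A standardised Bernoulli variable with parameter $\rho\le1/6$ has $m_4=1/(\rho(1-\rho))-3$, which lies in $(3,1/\rho)$. Take $n=1$, choose $\mu$ to move the heavier atom to $0$, and let $t\to\infty$. Then \eqref{eq:main} requires $\kappa\ge1/\rho>m_4$.

\medskip
\noindent\textbf{Indefinite matrices.}
Let $A$ be symmetric with eigenvalues $a_i<1/2$, and put
\[
D(A)=\prod_{a_i\ge0}(1-2a_i)^{-1/2}\prod_{a_i<0}\Bigl(\frac23+\frac13\,\e^{3a_i}\Bigr).
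\]
For diagonal $A$, successive conditioning shows that $D(A)$ is the maximum of $\E\,\e^{X^\top AX}$ over $\mathcal S$-sequences. By Corollary~\ref{cor:exact} it is an upper bound for every semidefinite $A$. Two examples show that it is not an upper bound for indefinite $A$.

First let the $X_i$ be independent random signs, let $P$ be the projection onto $(1,\dots,1)^\top$, and let $A=aP-b(I-P)$ with $b>0$. Then
\[
\E\,\e^{X^\top AX}\ge(\e^a/2)^n,\qquad
D(A)=(1-2a)^{-1/2}\Bigl(\frac23+\frac13\,\e^{-3b}\Bigr)^{n-1}.
\]
If $\log(4/3)<a<1/2$, the first exceeds the second once $b$, and then $n$, are large.

For martingale differences the failure occurs at arbitrarily small norms. Let $X_1\sim N(0,1)$. Given $X_1$, let $X_2$ be a random sign if $1\le X_1^2\le2$, and standard Gaussian otherwise. Fix $0<a<1/2$ and let
\[
A=\begin{pmatrix}a&w\\ w&-w^2\end{pmatrix},\qquad w\to0 .
\]
The negative eigenvalue is $O(w^2)$, so $D(A)=\det(I-2A)^{-1/2}+O(w^6)$. Uniformly on $1\le x^2\le2$, changing $Y$ from a standard Gaussian to a random sign increases $\E\,\e^{2wxY-w^2Y^2}$ by
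\[
\bigl(4x^2-\tfrac43x^4-1\bigr)w^4+O(w^6)\ge\tfrac53w^4+O(w^6).
\]
So $\E\,\e^{X^\top AX}$ exceeds its Gaussian value $\det(I-2A)^{-1/2}$ by a term of order $w^4$, and therefore exceeds $D(A)$ for small $w\ne0$.

\section{Conclusions}

For a positive semidefinite form in an $\mathcal F_\kappa$-sequence, neither the eigenvectors nor the martingale dependence can make the lower-tail Chernoff bound worse than that of a weighted sum of independent Bernoulli variables. For strictly sub-Gaussian sequences this completes the description of the largest moment generating function compatible with a semidefinite spectrum. For indefinite central forms in such sequences, the Gaussian one-sided Bernstein inequality holds unchanged.

Several questions remain. Our equalities concern Laplace transforms, and hence exponents; we have not found the largest value of the tail probability itself. Theorem~\ref{thm:main} covers fourth moments below $3$ and prescribed non-zero skewness, but we do not know the worst case within those smaller classes. For indefinite spectra the exact maximum is open, and Section 3 shows that diagonal matrices do not always attain it. They might still do so for independent coordinates when $\|A\|_{op}$ is small.

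\section{Proofs of Main Results}

We use the standard formula
\begin{equation}\label{eq:dtr}
\frac{d}{d\tau}\tr g(A_\tau)=\tr\Bigl(g'(A_\tau)\frac{dA_\tau}{d\tau}\Bigr).
\end{equation}
It holds for a $C^1$ path of symmetric matrices and a function $g$ that is $C^1$ on a compact interval containing their spectra. For polynomials it is immediate, and the general case follows by approximating $g'$ uniformly.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:scalar}}

\noindent(a) The case $s=0$ is trivial. For $s>0$ put $a=y/\sqrt s$, $W=(Y+a)^2$ and $k=\kappa+a^2$. Since $\E W=1+a^2$, the formula
\[
\int g\,d\eta=\frac{\E[Wg(W)]+(\kappa-1)g(\kappa)}{k}
\]
defines a probability measure $\eta$. By \eqref{eq:F2}, its mean is
\[
\frac{\E W^2+\kappa^2-\kappa}{k}\le\frac{\kappa^2+2\kappa a^2+a^4}{k}=k .
\]
For $\tau\ge0$ the function $x\mapsto\e^{-\tau x}$ is convex and non-increasing, so Jensen's inequality gives
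\[
\E[W\e^{-\tau W}]+(\kappa-1)\e^{-\tau\kappa}\ge k\,\e^{-\tau k}.
\]
Integrating over $0\le\tau\le s$ yields
\[
1-\E\,\e^{-sW}+\bigl(1-\tfrac1\kappa\bigr)\bigl(1-\e^{-\kappa s}\bigr)\ge1-\e^{-sk}.
\]
This is the claim, because $sW=(y+\sqrt s\,Y)^2$ and $sk=\kappa s+y^2$.

\smallskip
\noindent(b) For $s\ge0$ and $u\in\R$ let
\[
F(s,u)=\E\,\e^{uY-sY^2},\qquad h(s,u)=\log F(s,u)-\frac{u^2}2+s-s^2 .
\]
The function $h$ is continuous, and smooth for $s>0$. We must show that $h\le0$.

Use $-sY^2\le sz^2-2szY$ with $z=u/(1+2s)$, followed by the sub-Gaussian bound. This gives $\log F\le u^2/(2(1+2s))$, and so
\[
h(s,u)\le s\Bigl(1-s-\frac{u^2}{1+2s}\Bigr).
\]
Thus $\{h>0\}\subset(0,1)\times(-2,2)$. Suppose that this set is non-empty. Then $\e^{-3s}h$ attains a positive maximum at a point $(s,u)$ with $s>0$. At this point $h>0$, $\partial_uh=0$ and $\partial_sh=3h$. The last two equations say that
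\begin{equation}\label{eq:crit}
\E\bigl[Y\e^{uY-sY^2}\bigr]=uF,\qquad\E\bigl[Y^2\e^{uY-sY^2}\bigr]=(1-2s-3h)F .
\end{equation}

Put $x=s+\sqrt{s^2+u^2}$ and $c=u/x$. From $x^2=2sx+u^2$ we obtain
\[
|c|\le1,\qquad\frac{2s+2cu}{1+c^2}=x,\qquad\frac{x^2}2\ge s^2+\frac{u^2}2 .
\]
The weight $\omega=(Y-c)^2/(1+c^2)$ has mean $1$. Since $\E Y=\E Y^3=0$ and $\E Y^4\le3$,
\[
\E\bigl[\omega\,(uY-sY^2)\bigr]\ge\frac{-2cu-s(3+c^2)}{1+c^2}=-s-x .
\]
By \eqref{eq:crit} and Jensen's inequality with weight $\omega$,
\[
F\cdot\Bigl(1-x-\frac{3h}{1+c^2}\Bigr)=\E\bigl[\omega\,\e^{uY-sY^2}\bigr]\ge\e^{-s-x}.
\]
Divide by $F=\e^{h+u^2/2-s+s^2}$ and use $1+c^2\le2$. This gives
\[
1-x-\tfrac32h\ge\e^{-h}\,\e^{-x-x^2/2}\ge\e^{-x-x^2/2}-h\ge1-x-h .
\]
The last step is trivial for $x\ge1$, and follows from $\log(1-x)\le-x-x^2/2$ for $0\le x<1$. Hence $h\le0$ at this point, a contradiction. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:det}}

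\noindent We have $B_s=G^\top G$, where
\[
G=\begin{pmatrix}S^{1/2}&0\\ v^\top&\sqrt s\end{pmatrix}.
\]
So $B_s$ has the same eigenvalues as
\[
C_s=GG^\top=\begin{pmatrix}S&S^{1/2}v\\ v^\top S^{1/2}&\|v\|_2^2+s\end{pmatrix}.
\]
In $C_s$ the parameter $s$ appears only in the last diagonal entry, and the leading block is $S$. Let $\Phi(s)=\det\varphi(C_s)=\det\varphi(B_s)$, and let $\mathbf e$ be the last coordinate vector.

The function $\varphi$ is positive and satisfies $\varphi'/\varphi=(\kappa-1)/\varphi-\kappa$. Applying \eqref{eq:dtr} to $\log\varphi$, and then Cramer's rule, we get
\begin{equation}\label{eq:ode}
\Phi'(s)+\kappa\Phi(s)=(\kappa-1)\,\Phi(s)\,\mathbf e^\top\varphi(C_s)^{-1}\mathbf e=(\kappa-1)\det T_s,
\end{equation}
where $T_s$ is the leading $n\times n$ block of $\varphi(C_s)$.

We claim that $\det T_s\ge\det\varphi(S)$. This is a known form of Jensen's inequality for compressions (see Bourin \cite{Bou}), and we recall the argument. Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $S$. Let $z$ be a unit vector in the span of the first $j$ eigenvectors, and let $\bar z=(z,0)\in\R^{n+1}$. Since $\varphi$ is convex and decreasing,
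\[
z^\top T_sz=\bar z^\top\varphi(C_s)\bar z\ge\varphi(\bar z^\top C_s\bar z)=\varphi(z^\top Sz)\ge\varphi(\sigma_j).
\]
By the Courant--Fischer theorem, the $j$th largest eigenvalue of $T_s$ is at least $\varphi(\sigma_j)>0$. Multiplying over $j$ proves the claim.

Now \eqref{eq:ode} gives
\[
\bigl(\e^{\kappa s}\Phi(s)\bigr)'\ge(\kappa-1)\e^{\kappa s}\det\varphi(S).
\]
Also $\Phi(0)=\det\varphi(S+vv^\top)$, since $\varphi(0)=1$. Integrating from $0$ to $s$ proves the lemma. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}}

\noindent For $0\le j\le n$ let $U_j=(1,X_1,\dots,X_j)^\top$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\E\,\e^{-U_j^\top BU_j}\le\det\varphi(B)\qquad\text{for every }(j+1)\times(j+1)\text{ matrix }B\succeq0 .
\end{equation}
For $j=0$ this is $\e^{-x}\le\varphi(x)$, which follows from the convexity of the exponential.

Let $j\ge1$ and write
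\[
B=\begin{pmatrix}B'&w\\ w^\top&s\end{pmatrix}.
\]
If $s>0$, put $v=w/\sqrt s$. If $s=0$, then $w=0$ and we put $v=0$. In either case $S=B'-vv^\top\succeq0$, and $B$ is the matrix $B_s$ of Lemma~\ref{lem:det}. With $U=U_{j-1}$,
\[
U_j^\top BU_j=U^\top SU+\bigl(v^\top U+\sqrt s\,X_j\bigr)^2 .
\]
Condition on $U$ and apply Lemma~\ref{lem:scalar}(a) with $y=v^\top U$. This gives
\[
\E\,\e^{-U_j^\top BU_j}\le\e^{-\kappa s}\,\E\,\e^{-U^\top(S+vv^\top)U}+\bigl(1-\tfrac1\kappa\bigr)\bigl(1-\e^{-\kappa s}\bigr)\E\,\e^{-U^\top SU}.
\]
By the induction hypothesis, the two expectations on the right are at most $\det\varphi(S+vv^\top)$ and $\det\varphi(S)$. Both weights are non-negative, so Lemma~\ref{lem:det} gives \eqref{eq:ind}.

Now let $G$ be the $n\times(n+1)$ matrix $\sqrt t\,M^{1/2}\begin{pmatrix}\mu&I\end{pmatrix}$. Then $tQ=U_n^\top G^\top GU_n$ and $GG^\top=t\Sigma$. The matrices $G^\top G$ and $GG^\top$ have the same non-zero eigenvalues, and $\varphi(0)=1$. So \eqref{eq:ind} gives the first inequality in \eqref{eq:main}.

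The second inequality holds because $\varphi$ is decreasing and $\Sigma\succeq M$, so that each ordered eigenvalue of $\Sigma$ is at least the corresponding one of $M$. Finally, if $X_i\sim\pi_\kappa$ then $\E\,\e^{-t\lambda_iX_i^2}=\varphi(t\lambda_i)$. This gives the case of equality. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:indef}}

\noindent Fix $\Lambda=t\lambda_+$ and $\varepsilon=1-2\Lambda\in(0,1]$. Define the $C^1$ function
\[
\psi(x)=\begin{cases}\LL(x),&0\le x<1/2,\\ x+x^2/\varepsilon,&x<0,\end{cases}
\]
and the interval $J=[\Lambda-\frac12,\Lambda]$. The theorem asserts that
\begin{equation}\label{eq:psi}
\log\E\,\e^{X^\top AX}\le\tr\psi(A)
\end{equation}
for $A=tM$. The function $\psi$ is smallest at $-\varepsilon/2$, the left endpoint of $J$. Raising all smaller eigenvalues of $A$ to this value cannot decrease the left side of \eqref{eq:psi} or increase the right side. It therefore suffices to prove \eqref{eq:psi} for every symmetric $A$ with spectrum in $J$. We use induction on $n$, keeping $\Lambda$ fixed; the case $n=0$ is trivial.

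\smallskip
\emph{Step 1: removing the last coordinate.} Write $X=(X',X_n)$ and
\[
A=\begin{pmatrix}A'&w\\ w^\top&\alpha\end{pmatrix},\qquad\chi=\frac{2}{1-2\max(\alpha,0)} .
\]
Note that $\alpha\in J$. If the law of $Y$ is in $\mathcal S$, then
\begin{equation}\label{eq:step}
\E\,\e^{\alpha Y^2+2bY}\le\e^{\psi(\alpha)+\chi b^2}\qquad\text{for all }b\in\R .
\end{equation}
For $\alpha<0$ this follows from Lemma~\ref{lem:scalar}(b), as $\varepsilon\le1$. For $\alpha\ge0$ we linearise as in \cite{HKZ}: with an independent $Z\sim N(0,1)$,
\[
\E\,\e^{\alpha Y^2+2bY}=\E\,\e^{(2b+\sqrt{2\alpha}Z)Y}\le\E\,\e^{(2b+\sqrt{2\alpha}Z)^2/2}=\e^{\LL(\alpha)+\chi b^2}.
\]
Conditioning on $X'$ and taking $b=w^\top X'$ in \eqref{eq:step} gives
\[
\E\,\e^{X^\top AX}\le\e^{\psi(\alpha)}\,\E\,\e^{X'^\top(A'+\chi ww^\top)X'} .
\]
To close the induction, it remains to show that $A'+\chi ww^\top$ has spectrum in $J$ and that
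\begin{equation}\label{eq:trace}
\psi(\alpha)+\tr\psi(A'+\chi ww^\top)\le\tr\psi(A).
\end{equation}
Both are trivial if $w=0$. So assume $w\ne0$. Then $\alpha<\Lambda$, because $A\preceq\Lambda I$.

\smallskip
\emph{Step 2: a path with spectrum in $J$.} For $0\le\tau\le1$ let
\[
A_\tau=\begin{pmatrix}A'+\chi(1-\tau^2)ww^\top&\tau w\\ \tau w^\top&\alpha\end{pmatrix},
\]
so that $A_0=(A'+\chi ww^\top)\oplus\alpha$ and $A_1=A$. We have
\[
A_\tau\succeq\tau A+(1-\tau)(A'\oplus\alpha)\succeq\bigl(\Lambda-\tfrac12\bigr)I .
\]
Next, $\chi(\Lambda-\alpha)\le1$. For $\alpha\ge0$ this holds because $2\Lambda<1$, and for $\alpha<0$ because $\Lambda-\alpha\le\frac12$. Hence the Schur complement of the last entry of $\Lambda I-A_\tau$ satisfies
\[
\Lambda I-A'-\Bigl(\chi(1-\tau^2)+\frac{\tau^2}{\Lambda-\alpha}\Bigr)ww^\top
\succeq\Lambda I-A'-\frac{ww^\top}{\Lambda-\alpha}\succeq0 .
\]
The middle matrix is the Schur complement for $\Lambda I-A\succeq0$, which justifies the last step. Thus every $A_\tau$, and in particular $A_0$, has spectrum in $J$.

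\smallskip
\emph{Step 3: monotonicity along the path.} Let $\mathbf e$ be the last coordinate vector and $\bar w=(w,0)$. Then $(A_\tau-\alpha I)\mathbf e=\tau\bar w$ and $\mathbf e^\top(A_\tau-\alpha I)\mathbf e=0$. For $\tau>0$, these identities and \eqref{eq:dtr} give
\[
\frac d{d\tau}\tr\psi(A_\tau)=2\,\mathbf e^\top\psi'(A_\tau)\bar w-2\chi\tau\,\bar w^\top\psi'(A_\tau)\bar w=\frac2\tau\,\mathbf e^\top g(A_\tau)\mathbf e,
\]
where
\[
g(x)=(x-\alpha)\bigl(\psi'(x)-\psi'(\alpha)\bigr)-\chi(x-\alpha)^2\psi'(x).
\]
We check that $g\ge0$ on $J$. Recall that $\psi'(x)=1/(1-2x)$ for $x\ge0$ and $\psi'(x)=1+2x/\varepsilon$ for $x\le0$.

If $\alpha\ge0$, then
\[
g(x)=\frac{(x-\alpha)\bigl((1-2x)\psi'(x)-1\bigr)}{1-2\alpha}.
\]
This vanishes for $x\ge0$. For $x<0$ both factors in the numerator are non-positive, because $(1-2x)\psi'(x)\le(1-2x)(1+2x)\le1$.

If $\alpha<0$ and $x\le0$, then
\[
g(x)=2(x-\alpha)^2\Bigl(\frac1\varepsilon-\psi'(x)\Bigr)\ge0,
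\]
because $\psi'(x)\le1\le1/\varepsilon$.

If $\alpha<0\le x\le\Lambda$, then
\[
g(x)=2|\alpha|(x-\alpha)\Bigl(\frac1\varepsilon-\frac1{1-2x}\Bigr)\ge0 .
\]

So $\tr\psi(A_0)\le\tr\psi(A_1)$, which is \eqref{eq:trace}. This completes the induction. \qed

\end{document}
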